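# The Price of Reproducibility in Large-Scale Multiway Clustering

Claude

*Autonomous unpublished manuscript*

Seeded clustering handles an order-$K$ tensor of dimension $n$ by reading few of its fibers, but its output can change from run to run. We ask how much must be read for the output to depend neither on random coins nor on the order in which the nodes are stored. For algorithms that read whole fibers, we determine the threshold up to a factor $\sqrt{\log n}$. Under a balanced tensor block model whose noise is i.i.d. within blocks, any adaptive algorithm reading $o(\sqrt{n^{K-1}/\log n})$ fibers varies as much on one tensor as across independent tensors, up to $o(1)$. Conversely, if the noise has a density of bounded variation, then $\mathcal O(\sqrt{n^{K-1}}\log(1/\eta))$ extra fibers make any algorithm reproducible with probability $1-\eta$, and change the law of its output by at most $\eta$. For algorithms that read single entries, we prove a lower bound of order $n^{K/2+1/(8K+10)}$. This is polynomially above the birthday bound of Benjamini, Schramm and Wilson, but below our upper bound of $n^{(K+1)/2}$ entries.

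## 1. Introduction

The tensor block model (TBM) is a standard model for multiway clustering [2, 3]. Hu [1] proposed a large-scale algorithm for it, LS-TBM, which clusters a random sub-tensor of side $m$ and then classifies the other nodes against this seed. LS-TBM reads only $Km^{K-1}$ fibers.

On real data, LS-TBM returns different clusterings in different runs, whereas the algorithm that reads the whole tensor does not. Hu [1, Appendix B.2] describes this as a trade-off for the speed-up and leaves more robust procedures to future work. That paper also suggests replacing uniform seed sampling by more structured schemes. We study how far such improvements can go.

Fixing the random number generator does not remove the problem. The output then depends on how the nodes happen to be listed, and shuffling the list has the same effect as drawing a new seed. We therefore compare runs on the same tensor stored in two different orders. When exact recovery succeeds, these runs agree automatically. The question matters when it does not, for example when the algorithm is asked for more clusters than the data contain.

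**Our contributions.** The lower bounds below assume balanced communities and noise that is i.i.d. within blocks. They hold at every signal-to-noise ratio (SNR), with unlimited computation and adaptivity.

1. An algorithm that reads fibers needs $\Omega(\sqrt{n^{K-1}/\log n})$ of them to be noticeably more stable on one tensor than on independent tensors. If it reads a cross, as LS-TBM does, it needs seed size $\Omega((n^{K-1}/\log n)^{1/K})$, however it chooses the seed.

2. For noise with a density of bounded variation, we construct a canonical seed from $\mathcal O(\sqrt{n^{K-1}})$ fibers, at any fixed failure probability. So variability is not an unavoidable price of sublinear reading. For $K\ge3$, crosses are polynomially more expensive than general fibers.

3. For arbitrary adaptive reads of single entries, we improve the birthday bound $n^{K/2}$ by a polynomial factor.

| Reading pattern | Lower bound from [4] | Our lower bound | Our upper bound |
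|---|---|---|---|
| Cross | $n^{K/2}$ | $n^{K-1+1/K}/(\log n)^{1-1/K}$ | – |
| Fibers | $n^{K/2}$ | $n^{(K+1)/2}/\sqrt{\log n}$ | $n^{(K+1)/2}$ |
| Single entries | $n^{K/2}$ | $n^{K/2+1/(8K+10)}$ | $n^{(K+1)/2}$ |

Table 1: Order of the number of entries read to reach small constant variability in a Gaussian TBM when too many clusters are requested. See Corollary 2.

**Related work.** The closest line of work concerns revealment, the largest probability with which an algorithm reads a given input. Benjamini, Schramm and Wilson [4] proved that evaluating a balanced function of $N$ random bits requires revealment $\Omega(N^{-1/2})$. Their argument is that two runs must read a common bit. They also showed that this bound is essentially tight, even for functions with a transitive symmetry group. It is the best earlier bound we know for our problem. Our lower bounds reach a range in which two runs can read polynomially many common entries.

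Our algorithm borrows from [4] the idea of following pointers to a cycle of a butterfly graph, a relative of Pollard's rho method [5]. Their graph is fixed in advance, whereas ours must be found among unnamed nodes. Taking an algorithm's coins from its input is an idea used in [6]. Our lower bounds use Shearer's inequality [7], which Galicza and Pete [8] applied to non-adaptive reading, and a version of the Schramm–Steif inequality [9].

A second line concerns reproducible algorithms. Pseudo-deterministic algorithms [10] may use the names of the inputs, and replicable learners [11] share their coins across independent samples. Neither notion requires independence of the storage order. Canonical labeling of random graphs [12] provides this independence but reads the entire input.

A third line uses stability to select the number of clusters; see [13]. Our results say when agreement between cheap reruns on one tensor is evidence of agreement across independent data.

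**Notation.** The order $K\ge2$ is fixed, and $n$ is sufficiently large. A *node* is an index on one of the modes, so an entry $e\in[n]^K$ contains $K$ nodes. A *mode-$k$ fiber* consists of $n$ entries that differ only in their mode-$k$ node. Constants $C$ depend only on $K$ and on the balance parameter $\alpha$ below. Logarithms are natural.

## 2. Reproducible Multiway Clustering Framework

In the TBM we observe
$$\mathcal Y(i_1,\dots,i_K)=\mathcal C\big(z_1(i_1),\dots,z_K(i_K)\big)+\mathcal E(i_1,\dots,i_K).$$
Here $\mathcal C$ is the core tensor, the $z_k$ are fixed community assignments, and $\mathcal E$ has independent entries. A *block* is a product of communities, one from each mode.

### 2.1. Variability and reading cost

An algorithm $\mathcal A$ reads at most $Q$ distinct entries. It chooses each read from its coins and the values already seen. We single out two subclasses.

- A *fiber algorithm* with budget $v$ reads at most $v$ whole fibers.
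- A *cross algorithm* with seed size $m$ ends with a read set of the form
$$\bigcup_{k\in[K]}S_1\times\dots\times S_{k-1}\times[n]\times S_{k+1}\times\dots\times S_K,\qquad |S_k|=m.$$
The sets $S_k$ may be built adaptively.

LS-TBM belongs to both subclasses.

A *run* reorders the nodes of each mode uniformly at random, applies $\mathcal A$, and maps the output back to the original indices. For two clusterings of mode 1, let $d$ be the fraction of node pairs that one separates and the other does not. Consider two runs with independent orderings and the same coins. Define
$$V(\mathcal A)=\mathbb E\,d\ \text{ when both runs use the same }\mathcal Y,$$
$$V^\circ(\mathcal A)=\mathbb E\,d\ \text{ when they use independent copies of }\mathcal Y.$$
We call $V$ the *variability*. By Jensen's inequality, $V\le V^\circ$, and giving the runs independent coins can only increase $V$.

### 2.2. Canonical seed generation

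Algorithm 1 turns any base algorithm into a deterministic one. The low-order digits of the noise give each fiber a pointer to another fiber. Walks from two different starting points reach the same cycle with constant probability, and repeating this with fresh digits elects a common entry. The fibers through that entry then order all the nodes.

---
**Algorithm 1** Reproducible multiway clustering

**Input:** Observation $\mathcal Y$, base algorithm $\mathcal A$, noise scale $\tau$, tolerance $\eta\in(0,1/2)$.

Set $\varepsilon=\eta\tau/(4n^K)$, $T=K\lceil10Kn^{(K-1)/2}\rceil$ and $J=\lceil200K^2\log(2/\eta)\rceil$.

When entry $e$ is read, write $\mathcal Y_e=\varepsilon(G_e+U_e)$ with $G_e\in\mathbb Z$ and $U_e\in[0,1)$. Deal the binary digits of $U_e$ cyclically into $K(J+1)+2$ numbers in $[0,1)$. Call them $U_e^{\rm data}$, $U_e^{\rm coin}$, and the *tags* $U_e^{s,k}$ for $0\le s\le J$ and $k\in[K]$.

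**Sub-algorithm 1: Electing an entry**

1. Set $e^*=(1,\dots,1)$.
2. For each stage $s=1,\dots,J$:
   - Starting at $e^*$, take $2T$ steps along the modes $1,\dots,K,1,\dots$ in turn. A step along mode $k$ reads the mode-$k$ fiber through the current entry and moves to its entry with the largest tag $U^{s,k}$.
   - Among the last $T$ steps, find the one with the largest winning tag. Reset $e^*$ to the entry chosen by that step.

**Sub-algorithm 2: Clustering in canonical order**

3. For each $k$, order the mode-$k$ nodes by the tags $U^{0,k}$ on the mode-$k$ fiber through $e^*$.
4. Run $\mathcal A$ in this order, with coins $U^{\rm coin}_{e^*}$, on the values $\varepsilon(G_e+U_e^{\rm data})$.

**Output:** The clustering returned by $\mathcal A$, in the original indices.

---

**Remark 1** (Complexity of Algorithm 1). Beyond the cost of $\mathcal A$, the algorithm scans $2TJ+K=\mathcal O(n^{(K-1)/2}\log(1/\eta))$ fibers and sorts $K$ lists of length $n$. Sub-algorithm 1 stores a constant number of indices and tags. The orderings take $\mathcal O(n)$ further words.

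## 3. Theoretical Guarantees

The lower bounds use the first assumption below, and the upper bound uses the second.

**Assumption 1** (Balanced, homogeneous blocks). *Every community has at least $\alpha n$ nodes, for a fixed $\alpha>0$. The entries of $\mathcal Y$ are independent, and the law of an entry depends only on its block.*

**Assumption 2** (Smooth noise). *The entries of $\mathcal Y$ are independent. Each has a density whose total variation, as a function on $\mathbb R$, is at most $1/\tau$.*

Assumption 1 covers Gaussian, Bernoulli and Poisson TBMs. Assumption 2 places no condition on the signal, and holds with $\tau=\sigma$ for Gaussian noise of variance $\sigma^2$.

### 3.1. Variability of fiber and cross algorithms

**Theorem 3.1** (Few possible read sets). *Suppose Assumption 1 holds. Suppose $\mathcal A$ reads at most $Q$ entries and, for each value of its coins, has at most $e^H$ possible read sets. Then*
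$$V^\circ(\mathcal A)-V(\mathcal A)\le\frac{4Q(H+1)}{(\alpha n)^K}.$$
*In particular, this difference is at most $Cv^2\log n/n^{K-1}$ for a fiber algorithm, and at most $Cm^K\log n/n^{K-1}$ for a cross algorithm.*

The argument of [4] gives the bound $Q^2/(\alpha n)^K$. Theorem 3.1 replaces one factor of $Q$ by the description length of the read set.

### 3.2. Variability of arbitrary algorithms

An algorithm that reads single entries may have $H$ of order $Q\log n$, and then Theorem 3.1 gains nothing over [4]. Since the bound of [4] is essentially tight for general transitive groups, an improvement has to use the exchangeability of the nodes.

**Theorem 3.2** (Beyond the birthday bound). *Under Assumption 1, every algorithm that reads at most $Q$ entries satisfies*
$$V^\circ(\mathcal A)-V(\mathcal A)\le C\Big(1+\frac{Q^2}{n^K}\Big)n^{-1/(4K+5)}.$$

### 3.3. Quality of the canonical seed

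**Theorem 3.3** (Reproducibility of Algorithm 1). *Suppose Assumption 2 holds, and let $\mathcal A$ be any base algorithm.*

1. *For any two storage orders chosen independently of $\mathcal Y$, the two outputs of Algorithm 1 are identical with probability at least $1-\eta$.*
2. *The law of its output is within total variation distance $\eta$ of the law of the output of a run of $\mathcal A$.*

In particular, the probability of exact recovery drops by at most $\eta$.

### 3.4. Overall price of reproducibility

Let $s(\mathcal A)$ be the expected fraction of all mode-1 node pairs that lie in one true community but are separated by a run. Our first corollary says that a cheap algorithm cannot make such errors reproducibly.

**Corollary 1** (Errors force variability). *Suppose Assumption 1 holds and $\mathcal A$ returns at most $r'$ clusters on mode 1, with $r'$ fixed. Then $V(\mathcal A)\ge s(\mathcal A)/r'-\gamma$, where $\gamma$ is any applicable bound from Theorem 3.1 or 3.2.*

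**Corollary 2** (Too many clusters). *Fix integers $r'>r\ge1$ and $0<\beta\le1/(2r')$. Consider a TBM satisfying Assumption 1, with $r$ communities on mode 1, an arbitrary core, and i.i.d. Gaussian noise of known positive variance. Call $\mathcal A$ admissible if it always returns $r'$ mode-1 clusters of at least $\beta n$ nodes each, and $V(\mathcal A)\le\beta^2/(r^2r')$. Then:*

1. *Admissible fiber algorithms have $v=\Omega(\sqrt{n^{K-1}/\log n})$, and there is one with $v=\mathcal O(\sqrt{n^{K-1}})$.*
2. *Admissible cross algorithms have $m=\Omega((n^{K-1}/\log n)^{1/K})$.*
3. *All admissible algorithms have $Q=\Omega(n^{K/2+1/(8K+10)})$.*

*The algorithm in part 1 can be built from LS-TBM with any $m=\mathcal O(\sqrt n)$. On models with the same noise and $r'$ mode-1 communities of at least $\beta n$ nodes each, it retains the exact recovery probability of LS-TBM up to any fixed $\eta>0$.*

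**Remark 2** (Interplay with seed size and SNR). In the weak-SNR regime of [1], where $m\asymp\sqrt n$, LS-TBM already reads order $n^{(K-1)/2}$ fibers. Reproducibility at a fixed tolerance then costs only a constant factor in reads. In the strong-SNR regime, LS-TBM reads $\mathcal O(n\log n)$ entries. Corollary 2 shows that this cost is incompatible with staying reproducible when too many non-negligible clusters are requested.

## 4. Conclusion

For fiber algorithms under Assumptions 1 and 2, the threshold for reproducibility is $n^{(K+1)/2}$ entries, up to a factor $\sqrt{\log n}$. Below it, agreement between reruns implies agreement across independent noise. Above it, any algorithm can be made to agree with itself, whether or not its output reflects the signal.

Two questions remain open. For single-entry reads, we only place the exponent between $K/2+1/(8K+10)$ and $(K+1)/2$. For discrete data, such as the counts analyzed in [1], our lower bounds apply but Algorithm 1 does not, since it relies on low-order digits. For the same reason, it gives no stability under perturbations of the data.

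# Appendix

## A. Proofs

In the lower bounds we condition on the coins and average over them at the end. A run is then determined by $\mathcal Y$ and its ordering $\pi$. Let $M$ be its read set in the original indices, and put
$$n_0=\alpha n,\qquad \delta=Q/n_0^K,\qquad \lambda=Q\delta.$$
We use two basic facts.

**(S) Symmetry.** Let $\theta$ permute nodes within communities. Then $\theta\mathcal Y$ has the law of $\mathcal Y$. For every tensor $y$, a run on $\theta y$ is distributed as the image under $\theta$ of a run on $y$. Hence $\mathbb P(e\in M)$ is constant on each block, and so $\mathbb P(e\in M)\le\delta$.

**(R) Unread entries.** Given the ordering and the transcript of a run, the entries outside $M$ are independent and have their original laws.

Fix a pair of mode-1 nodes. Let $a\in\{0,1\}$ indicate that a run separates them, and let $p=\mathbb E[a\mid\mathcal Y]$. Two runs disagree on this pair with probability $2\,\mathbb E[p(1-p)]$ on a common tensor, and with probability $2\,\mathbb Ep\,(1-\mathbb Ep)$ on independent tensors. The difference is $2\operatorname{Var}(p)$. It suffices to bound this quantity for every pair.

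### A.1. Proof of Theorem 3.1

Call $\sigma=(\pi,M,a)$ the *outcome* of a run. For fixed $\pi$, the event that the run has outcome $\sigma$ depends only on $\mathcal Y_M$. Let $P_\sigma>0$ be its probability, and let $h_\sigma$ be its indicator divided by $P_\sigma$. For a density $h$ with respect to the law of $\mathcal Y$, write $\mathrm{KL}(h)=\mathbb E[h\log h]$. Then $\mathrm{KL}(h_\sigma)=\log(1/P_\sigma)$. Each $\pi$ has at most $2e^H$ outcomes, so
$$\mathbb E_\sigma\,\mathrm{KL}(h_\sigma)\le H+\log2.\tag{1}$$

Let $\mathbb E^\circ$ denote expectation over two independent outcomes $\sigma$ and $\sigma'=(\pi',M',a')$. On a common tensor, the pair of outcomes has density $\mathbb E[h_\sigma h_{\sigma'}]$ with respect to this product law. Put
$$g=\mathbb E[h_\sigma\mid\mathcal Y_{M'}],\qquad g'=\mathbb E[h_{\sigma'}\mid\mathcal Y_M],$$
where $M,M'$ are treated as fixed sets. Both functions depend only on $\mathcal Y_{M\cap M'}$. Given these entries, $h_\sigma$ and $h_{\sigma'}$ are independent. Therefore
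$$\mathbb E[h_\sigma h_{\sigma'}]=\mathbb E[gg']\ge\big(\mathbb E\sqrt{gg'}\big)^2\ge1-\mathbb E\big(\sqrt g-\sqrt{g'}\big)^2.$$
The inequality $\log x\le x-1$ gives $\mathrm{KL}(g)\ge2-2\,\mathbb E\sqrt g=\mathbb E(\sqrt g-1)^2$. Hence
$$\mathbb E[h_\sigma h_{\sigma'}]\ge1-2\,\mathrm{KL}(g)-2\,\mathrm{KL}(g').\tag{2}$$

We bound the error terms by Shearer's argument. Order the entries. The chain rule writes $\mathrm{KL}(h_\sigma)=\sum_e\kappa_e$, where $\kappa_e\ge0$ is the conditional divergence of entry $e$ given all earlier entries. Conditioning on fewer entries can only decrease this divergence, by convexity and because the reference law is a product. So $\mathrm{KL}(g)\le\sum_{e\in M'}\kappa_e$.

Under $\mathbb E^\circ$, the set $M'$ is independent of $\sigma$. Thus (S) and (1) give $\mathbb E^\circ\,\mathrm{KL}(g)\le\delta(H+1)$, and likewise for $g'$. By (2), the probability that $a\ne a'$ on a common tensor is
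$$\mathbb E^\circ\big[\mathbb 1\{a\ne a'\}\,\mathbb E[h_\sigma h_{\sigma'}]\big]\ge\mathbb P^\circ(a\ne a')-4\delta(H+1).$$
This proves the general bound.

For a fiber algorithm, take $Q=vn$ and $H=v\log(Kn^{K-1}+1)$. For a cross algorithm, take $Q=Km^{K-1}n$ and $H=Km\log n$. ∎

### A.2. Proof of Theorem 3.2

We show that the entries read by both runs involve few nodes. It follows that $p$ barely changes when a few nodes are resampled, and this forces its variance to be small.

**Decomposition.** Norms and inner products are those of $L^2(\mathcal Y)$. Every $f\in L^2(\mathcal Y)$ has an orthogonal Hoeffding decomposition $f=\sum_Af_A$ over sets $A$ of entries. The component $f_A$ depends only on $\mathcal Y_A$ and has mean zero in each of these variables. The *level* of $A$ is the number of nodes contained in its entries. Let $f^{[j]}$ be the sum of the components of level $j$.

For a set $Z$ of nodes, let $\mathcal Y^Z$ be $\mathcal Y$ with every entry that contains a node of $Z$ resampled. If $Z$ contains each node independently with probability $t$, then
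$$T_tf:=\mathbb E[f(\mathcal Y^Z)\mid\mathcal Y]=\sum_j(1-t)^jf^{[j]}.$$
For a node $u$, put $E_uf=\mathbb E[f(\mathcal Y^{\{u\}})\mid\mathcal Y]$. This deletes the components whose sets contain $u$. The operators $T_t$ and $E_u$ are self-adjoint and commute. We will use that $\sum_jj^q(1-t)^j\le C_qt^{-q-1}$ for fixed $q>0$.

**Decoupling.** Perform the first run on $\mathcal Y$, with read set $M$, and then the second. A *collision* is a read by the second run of an entry of $M$. Let $Z$ be independent of $\mathcal Y$ and of both orderings. Form $\mathcal Y^{Z,M}$ by resampling only those entries of $M$ that contain a node of $Z$. Then:

- **(D1)** By (R), the joint law of the first run and $\mathcal Y^{Z,M}$ equals that of the first run and $\mathcal Y^Z$.
- **(D2)** The second run issues the same reads on $\mathcal Y^{Z,M}$ as on $\mathcal Y$, up to and including its first collision that contains a node of $Z$.

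**Conclusion.** Let $b=\lceil n^{1/(4K+5)}\rceil$, and let $\mathcal B$ be the event that the collisions together contain more than $b$ nodes. Lemma 3 below shows that $\mathbb P(\mathcal B)\le C\lambda/b$.

Draw $Z$ at rate $t=b^{-2}$. By (D2), the second run has the same output on $\mathcal Y$ and $\mathcal Y^{Z,M}$ unless $Z$ meets a collision. Together with (D1), this gives
$$\mathbb Ep^2-\langle p,T_tp\rangle\le\mathbb P(\mathcal B)+tb\le C(1+\lambda)/b.$$
By Lemma 1 below,
$$\langle p,T_tp\rangle-(\mathbb Ep)^2\le\delta\sum_{j\ge1}j^K(1-t)^j\le C\delta b^{2K+2}.$$
Since $K\ge2$, we have $\delta=(\lambda/n_0^K)^{1/2}\le(1+\lambda)/n_0$. Also $b^{2K+3}\le n_0$. Adding the two displays gives $\operatorname{Var}(p)\le C(1+\lambda)/b$, as required. ∎

### A.3. Useful lemmas for the proof of Theorem 3.2

The first lemma is the argument of Schramm and Steif [9], with nodes counted in place of entries.

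**Lemma 1** (Level bound). *Let $X$ be a bounded function of the ordering and transcript of a run, and let $g=\mathbb E[X\mid\mathcal Y]$. For every $j\ge1$,*
$$\|g^{[j]}\|^2\le j^K\delta\,\mathbb EX^2.$$

*Proof.* Put $f=g^{[j]}$, and let $\mathcal T$ denote the ordering and transcript. For $A$ of level $j$, let $\operatorname{box}(A)$ be the set of entries all of whose nodes occur in $A$. It has at most $j^K$ elements.

Condition on $\mathcal T$ and decompose $f$ over the unread entries, using (R). Each $f_{A'}$ contributes only to the component indexed by $A'\setminus M$. Suppose $A$ has level $j$, that $\operatorname{box}(A)\cap M=\emptyset$, and that $A'\setminus M=A$ for some $A'$ of level $j$. Then $A'\supseteq A$ has the same nodes as $A$. So $A'\subseteq\operatorname{box}(A)$, which gives $A'=A$. The component indexed by such an $A$ is therefore still $f_A$, and
$$\mathbb E[f^2\mid\mathcal T]\ge\mathbb E[f\mid\mathcal T]^2+\sum_A\mathbb 1\{\operatorname{box}(A)\cap M=\emptyset\}\,\|f_A\|^2.$$
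Taking expectations and using (S), we get $\mathbb E\big[\mathbb E[f\mid\mathcal T]^2\big]\le j^K\delta\|f\|^2$. Finally, $\|f\|^2=\mathbb E\big[X\,\mathbb E[f\mid\mathcal T]\big]$, and Cauchy–Schwarz completes the proof. ∎

Fix a mode $k$ and put $D=n_0/b^{2K+2}$, so that $D\ge b$. Let $u(e)$ be the mode-$k$ node of $e$. A read is *early* if, counting that read, the run has read at most $D$ entries of its mode-$k$ fiber. Otherwise it is *late*. Define
$$\varphi_e=\mathbb P(e\text{ is read}\mid\mathcal Y),\qquad\psi_e=\mathbb P(e\text{ is read early}\mid\mathcal Y).$$
By Lemma 1, for $j\ge1$,
$$\sum_e\|\varphi_e^{[j]}\|^2\le j^K\lambda,\qquad\sum_e\|\psi_e^{[j]}\|^2\le j^K\lambda.\tag{3}$$
Exchangeability improves the second bound once the node $u(e)$ is resampled.

**Lemma 2** (Gain from exchangeability). *For every $j\ge1$,*
$$\sum_e\|E_{u(e)}\psi_e^{[j]}\|^2\le4j^K\lambda\,(D+j)/n_0.$$

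*Proof.* For $j>n_0/2$ this follows from (3), so let $j\le n_0/2$.

Partition the entries into *segments*, the nonempty intersections of a mode-$k$ fiber with a block. Each segment $I$ has at least $n_0$ entries. The function $\psi_I=\sum_{e\in I}\psi_e$ is the conditional mean of the number of early reads in $I$. These numbers are at most $D$ and sum to at most $Q$. Lemma 1 therefore gives
$$\sum_I\|\psi_I^{[j]}\|^2\le j^K\lambda D.\tag{4}$$

For $A$ of level $j$, let $I_A$ be the set of $e\in I$ such that $u(e)$ does not occur in $A$. Then $|I\setminus I_A|\le j$ and $|I_A|\ge n_0/2$.

For $e,e'\in I_A$, the transposition of $u(e)$ and $u(e')$ preserves communities, exchanges $e$ with $e'$, and fixes every entry of $A$. By (S), $(\psi_e)_A=(\psi_{e'})_A$. Hence
$$\sum_{e\in I_A}\|(\psi_e)_A\|^2=\frac1{|I_A|}\Big\|(\psi_I)_A-\sum_{e\in I\setminus I_A}(\psi_e)_A\Big\|^2\le\frac4{n_0}\Big(\|(\psi_I)_A\|^2+j\sum_{e\in I}\|(\psi_e)_A\|^2\Big).$$
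Sum over $I$ and $A$, and apply (3) and (4). ∎

**Lemma 3** (Collisions involve few nodes). $\mathbb P(\mathcal B)\le C\lambda/b$.

*Proof.* Call a collision *initial* if the earlier collisions together contain at most $b$ nodes. Call it *$k$-new* if no earlier collision contains its mode-$k$ node. On $\mathcal B$, the initial collisions contain more than $b$ nodes. So for some $k$, more than $b/K$ of them are $k$-new. We fix $k$ and bound the probability of this event.

Draw $Z_0$ at rate $1/b$. Given both runs, $Z_0$ avoids the nodes of all collisions preceding a given initial one with probability at least $(1-1/b)^b\ge1/4$.

*Collisions that are late for both runs.* For a mode-$k$ fiber $F$, put
$$\chi_F=\mathbb P(\text{more than }D\text{ entries of }F\text{ are read}\mid\mathcal Y).$$
Then $\sum_F\mathbb E\chi_F\le Q/D$, and (S) gives $\mathbb E\chi_F\le Q/(Dn_0^{K-1})$.

By (D1) and (D2) with $Z=Z_0$, the probability that $F$ contains an initial collision that is late for both runs is at most $4\langle\chi_F,T_{1/b}\chi_F\rangle$. By Lemma 1, the sum over $F$ is at most
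$$\frac{4Q}{D}\Big(\frac{Q}{Dn_0^{K-1}}+C\delta b^{K+1}\Big)\le\frac{C\lambda b^{4K+4}}{n_0}\le\frac{C\lambda}{b}.\tag{5}$$

*Collisions that are early for at least one run.* Let $N_k$ count the initial $k$-new collisions of this kind. For a fixed entry $e$, apply (D1) and (D2) with $Z=Z_0\cup\{u(e)\}$. If $e$ is $k$-new, no earlier collision contains $u(e)$, so adding this node to $Z_0$ does not disturb the second run before it reads $e$. Thus
$$\mathbb EN_k\le4\sum_e\Big(\langle\psi_e,T_{1/b}E_{u(e)}\varphi_e\rangle+\langle\varphi_e,T_{1/b}E_{u(e)}\psi_e\rangle\Big)=8\sum_e\langle E_{u(e)}\psi_e,T_{1/b}\varphi_e\rangle.$$
Level $0$ contributes $\sum_e\mathbb E\psi_e\,\mathbb E\varphi_e\le\lambda$ to the last sum. For the other levels, Cauchy–Schwarz, (3) and Lemma 2 give a total of at most
$$\sum_{j\ge1}(1-1/b)^j\,2j^K\lambda\sqrt{\frac{D+j}{n_0}}\le C\lambda b^{K+1}\sqrt{\frac{D+b}{n_0}}\le C\lambda.$$
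The last step uses $b\le D=n_0/b^{2K+2}$.

By Markov's inequality, $\mathbb P(N_k>b/K)\le C\lambda/b$. Add (5) and sum over $k$. ∎

### A.4. Proof of Theorem 3.3

*Smoothing.* Average each entry's density over the cells of the grid $\varepsilon\mathbb Z$. This changes the density by at most $\varepsilon/\tau$ in $L^1$. So the law of $\mathcal Y$ changes by at most $n^K\varepsilon/\tau=\eta/4$ in total variation.

We work under the averaged law. Each $U_e$ is then uniform and independent of $G_e$. All the numbers dealt from the $U_e$ are therefore independent and uniform, and ties have probability zero. The storage order affects Algorithm 1 only through its starting entry.

*One stage.* We claim that, from any two starting entries, a stage returns the same entry with probability at least $1/(200K^2)$.

Let $W=n^{K-1}$. Each mode-$k$ fiber points to the fiber of the next mode through its winning entry. The winning entries are uniform and independent, because fibers of one mode are disjoint and different modes use different tags. A walk $F_0,F_1,\dots$ follows these pointers.

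Until it first repeats a fiber, the walk can be coupled with a *free walk*, which draws a fresh uniform node at each step. In the free walk, $F_t$ is determined, for $t\ge K$, by $t\bmod K$ and the last $K-1$ draws. This has two consequences:

- The fibers $F_K,F_{2K},\dots$ are independent and uniform among the $W$ mode-1 fibers.
- For $s<t$ with $s\equiv t\pmod K$, we have $\mathbb P(F_s=F_t)=1/W$. So $F_0,\dots,F_{KL}$ contain a repeat with probability at most $KL^2/W$.

Put $L_1=\lfloor\sqrt{W/(2K)}\rfloor$ and $L_2=\lfloor L_1/(4K)\rfloor$. With probability at least $1/2$, the orbit of the first walk contains at least $L_1$ mode-1 fibers. Condition on such an orbit. The pointers outside it remain independent and uniform, so the second walk follows a free walk until it repeats a fiber or enters that orbit.

Within $KL_2$ steps, this free walk enters the orbit with probability at least $1-(1-L_1/W)^{L_2}\ge L_1L_2/(2W)$. It repeats a fiber with probability at most $KL_2^2/W\le L_1L_2/(4W)$. Hence the two orbits meet with probability at least
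$$\frac{L_1L_2}{8W}\ge\frac1{100K^2}.$$

Now let $L=T/K$. A walk has no repeat among $F_0,\dots,F_T$ with probability at most $\exp(-L(L-1)/(2W))\le e^{-25K^2}$. If it has a repeat, its last $T$ steps visit exactly the fibers of its cycle. Orbits that meet have the same cycle. The two walks therefore return the same entry with probability at least
$$\frac1{100K^2}-2e^{-25K^2}\ge\frac1{200K^2}.$$

*Part 1.* Different stages use independent tags, and two executions that agree after one stage agree thereafter. They disagree at the end with probability at most $(1-1/(200K^2))^J\le\eta/2$. Returning to the true law adds at most $\eta/4$.

*Part 2.* The elected entry depends only on the tags of stages $1,\dots,J$. So the orderings in step 3 and the coins in step 4 are uniform and independent. They are also independent of the tensor with entries $\varepsilon(G_e+U_e^{\rm data})$, which has the averaged law. Under that law, the output is thus distributed exactly as the output of a run of $\mathcal A$. Returning to the true law costs at most $\eta/4$ for each of the two algorithms. ∎

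### A.5. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Condition on the coins. By (S), all pairs in a true community $c$ are separated with the same probability $s_c$. A partition of $n_c$ nodes into at most $r'$ parts keeps together a fraction of the pairs that is at least
$$\frac{n_c/r'-1}{n_c-1}\ge\frac1{2r'}.$$
So $1-s_c\ge1/(2r')$. On independent tensors, two runs disagree on such a pair with probability $2s_c(1-s_c)\ge s_c/r'$. Averaging over pairs and coins gives $V^\circ\ge s(\mathcal A)/r'$. Now apply Theorem 3.1 or 3.2. ∎

*Proof of Corollary 2.* Each returned cluster has at least $\beta n/r$ nodes in some true community. Since $r'>r$, two clusters do so in the same community. Thus $s(\mathcal A)\ge2\beta^2/r^2$. By Corollary 1, admissibility forces $\gamma\ge\beta^2/(r^2r')$. The bounds of Theorems 3.1 and 3.2 then give the three lower bounds.

For the upper bound, take LS-TBM with $r'$ clusters as the base algorithm, with one change. If some mode-1 cluster has fewer than $\beta n$ nodes, cut the mode-1 node list into $r'$ nearly equal parts instead. This change never spoils an exact recovery when the true communities have at least $\beta n$ nodes.

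Apply Theorem 3.3 with a fixed $\eta\le\beta^2/(r^2r')$. The resulting algorithm has variability at most $\eta$ and loses at most $\eta$ in recovery probability. It reads at most $Km^{K-1}+2TJ+K=\mathcal O(n^{(K-1)/2})$ fibers. ∎
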